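\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\var}{\mathsf{v}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\pop}{\mathrm{pop}}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Computational Complexity of Offline Reinforcement Learning with $Q^\star$-Approximation:\\ Regression Fails, the Conservative Penalty Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

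\begin{document}
\maketitle

\begin{abstract}
We study the computation needed for offline reinforcement learning with a class $\F$ of candidate $Q^\star$ functions and data that cover only an optimal policy. Liu, Snyder and Wei \cite{LSW26} showed that Bellman completeness, together with a value gap or regularization, makes this problem learnable at rate $n^{-1/2}$. Their algorithms search over all layers at once, whereas under full coverage $H$ regressions are enough. We ask: \emph{Which supervised learning step does partial coverage require?}

We first show that regression is not enough. With horizon three, three actions, constant coverage and constant gap, a learner whose losses involve one action at a time needs $\Omega(\sqrt{|\F|})$ oracle calls, whatever the losses and the sample size. So does any learner that passes information only backward in time, including Conservative $Q$-Learning (CQL) with frozen targets. If noisy sparse parities are hard, the problem is also intractable for an explicit class on which regression takes polynomial time. More generally, for every class, a learner must be able to detect correlations with the maximized value $\max_a f(s,a)$.

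We then show that the penalty of CQL supplies what is missing. With $O(nH)$ calls to a single-layer CQL objective with nonnegative sample weights, our algorithm attains the rate $\widetilde O(n^{-1/2})$ for arbitrary finite classes. It needs no confidence set, bonus, convexity or density-ratio class.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) learns a policy from logged transitions. When the logs cover every policy and the value class is Bellman complete, the problem reduces to supervised learning: Fitted $Q$-Iteration (FQI) solves one least-squares problem per layer, from the last layer to the first \cite{CJ19}. Realistic logs give only \emph{partial coverage}, and the learner must then be pessimistic.

Theory and practice implement pessimism differently. The widely used CQL algorithm \cite{KZTL20} keeps the structure of FQI and adds a penalty to each regression. The penalty pushes down the soft maximum of the $Q$-values and pushes up the values of logged actions. In contrast, the algorithms with guarantees for general $Q^\star$ classes solve a constrained, bilevel or minimax problem that couples all layers \cite{CJ22,UKLS23,LSW26}. Liu, Snyder and Wei \cite{LSW26} proved that Bellman completeness alone does not give learnability here, and that adding a value gap or regularization does. They name computation as a limitation of their work. Their analysis of CQL concerns a bilevel variant, in which the regression target is optimized together with the prediction.

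In this work, we ask which single-layer optimization step can do the job in the regimes they showed to be learnable. We make two contributions. First, we prove that neither regression nor backward dynamic programming can. A gap or regularization thus removes the statistical barrier but leaves a computational one. Second, we prove that the CQL step overcomes this barrier, provided that its sample weights are passed \emph{forward} in time. Appendix~\ref{app:related} discusses further related work.

\section{Results Overview}

\paragraph{Lower bounds (Section~\ref{sec:lower}).}
Call a loss \emph{action-wise} if each of its terms depends on a single value $f(s,a)$. Squared, expectile, quantile and linear losses are all of this form. Theorem~\ref{thm:oracle} shows that action-wise oracles must be called exponentially many times in $\log|\F|$, on instances where $O(\log|\F|)$ samples suffice statistically. The same bound holds for completely arbitrary losses if the layers are processed from last to first.

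Theorem~\ref{thm:detect} identifies the obstacle for an arbitrary class. Any learner can be turned into a test for whether some maximized value $\max_a f(s,a)$ correlates with a label. In FQI the maximum appears only in the targets. Under partial coverage, the learner has to search through it. Corollary~\ref{cor:parity} deduces a separation in running time that involves no oracles.

\paragraph{Upper bound (Sections~\ref{sec:upper} and~\ref{sec:subopt}).}
Algorithm~\ref{alg} keeps each logged transition with a probability that grows with its accumulated Bellman residual. A kept transition $(s,a,r,s')$ pushes $f(s,a)$ up in its own layer, and pushes the maximized value of $s'$ down in the next layer. Each layer minimizes the resulting CQL penalty on its own, under slightly randomized weights. With a gap $\Delta$, or KL regularization of weight $\alpha$, the suboptimality is
\[
\widetilde O(n^{-1/2})\cdot \mathrm{poly}\big(C^{\pi^\star},\,H,\,\log|\F||\G|,\ 1/\Delta\ \text{or}\ 1/\alpha\big),
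\]
where $\G$ is the class containing the Bellman backups. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Coverage & Losses & Order of layers & Oracle calls & Source\\
\midrule
All policies & least squares & backward & $H$ suffice & \cite{CJ19}\\
Partial & any action-wise loss & any & $\Omega(\sqrt{|\F|})$ needed & Theorem~\ref{thm:oracle}\\
Partial & any loss & backward & $\Omega(\sqrt{|\F|})$ needed & Theorem~\ref{thm:oracle}\\
Partial & weighted CQL & both directions & $2nH$ suffice & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Single-layer oracles under Bellman completeness, with a gap or regularization.}\label{tab}
\end{table}

\subsection{Comparison with prior work}

\paragraph{Guarantees for general $Q^\star$ classes.}
To our knowledge, Algorithm~\ref{alg} is the first in the setting of \cite{CJ22,UKLS23,LSW26} that uses only unconstrained single-layer minimization. It retains the $\epsilon^{-2}$ sample complexity of \cite{LSW26} up to logarithms, with larger polynomial factors in the other parameters. Theorem~\ref{thm:oracle} also shows that their guarantee for bilevel CQL does not extend to CQL with frozen targets.

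\paragraph{Separations from supervised learning.}
Golowich, Moitra and Rohatgi \cite{GMR24} proved that \emph{exploration} is harder than regression. They list offline RL with all-policy coverage among the problems that do reduce to regression. Our lower bounds show that partial coverage already breaks this reduction for $Q^\star$ classes, although nothing is explored.

\section{Notation and Setting}

\textbf{Regularized MDPs.}
We follow the setting of \cite{LSW26}. The finite state space has layers $\St_1=\{s_1\},\St_2,\dots,\St_H$. Action sets are finite and may depend on the state. Rewards lie in $[0,1]$ and have mean $R(s,a)$. The regularizer is $\psi(p;s)=\alpha\,\mathrm{KL}(p\|\pi_{\rm ref}(\cdot|s))$, and $\alpha=0$ is the unregularized case. The objective $J(\pi)$ is the expected sum of $R(s_h,a_h)-\psi(\pi(\cdot|s_h);s_h)$. For a function $f$ on state-action pairs, its \emph{maximized value} is
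\[
f(s)=\max_{p}\big\{\E_{a\sim p}f(s,a)-\psi(p;s)\big\},
\]
and $\pi_f$ is a maximizing policy. This is a maximum if $\alpha=0$ and a log-sum-exp otherwise. Let $\T f(s,a)=R(s,a)+\E[f(s')\mid s,a]$, with $f(s')=0$ after layer $H$. Then $Q^\star=\T Q^\star$. The gap $\Delta_f$ is the smallest difference between the two largest values of $f(s,\cdot)$, over states with at least two actions.

\medskip\noindent\textbf{Offline data.}
The data are i.i.d.\ tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. Write $d^\pi$ for the occupancy measure of $\pi$, which has total mass $H$. For an optimal policy $\pi^\star$, let $C^{\pi^\star}=\max_{s,a}d^{\pi^\star}(s,a)/(H\mu(s,a))$. We call $\mu$ \emph{admissible} if $\mu=d^{\pi_b}/H$ for some policy $\pi_b$.

\begin{assumption}[Realizability and completeness]\label{as:bc}
$\F=\F_1\times\dots\times\F_H$ and $\G=\G_1\times\dots\times\G_H$ are finite classes of $[0,H]$-valued functions, $Q^\star\in\F$, and $\T f\in\G$ for every $f\in\F$.
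\end{assumption}

The product form is mild. Replacing each class by the product of its restrictions to the layers preserves the assumption and multiplies its log-cardinality by at most $H$.

\medskip\noindent\textbf{Oracles.}
An oracle call specifies a layer $h$ and a loss. It returns a minimizer over $\F_h$ or $\G_h$, which the learner can evaluate everywhere. An \emph{oracle learner} has no other access to the classes.

\begin{definition}[Losses]\label{def:loss}
A loss is \emph{action-wise} if it equals $\sum_{s,a}\ell_{s,a}(f(s,a))$ for arbitrary functions $\ell_{s,a}:\mathbb R\to\mathbb R$. A \emph{weighted CQL loss} has the form
\[
\sum_i\omega_i f(s_i)-\sum_j\omega'_j f(s_j,a_j)+\sum_l\omega''_l\big(f(s_l,a_l)-y_l\big)^2,\qquad \omega,\omega',\omega''\ge0 .
\]
\end{definition}

Only the first sum fails to be action-wise. The whole loss is convex in the values of $f$.

\begin{definition}[Backward learner]
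An oracle learner is \emph{backward} if all its calls to layer $h+1$ precede all its calls to layer $h$. Its losses may be arbitrary functionals, chosen using the entire dataset and all earlier answers.
\end{definition}

With one function per layer, a fixed number of iterations of CQL or implicit $Q$-learning \cite{KNL22} with frozen targets is a backward learner. The loss of a layer never depends on the answers for earlier layers, so the calls can be reordered.

\section{Computational Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:oracle}
Let $N\ge16$, $n\ge2$, $\Delta=1/256$ and $0\le\alpha\le\Delta/(3\log(200n))$. There is a distribution over instances with $H=3$ and at most three actions per state, each of which satisfies:
\begin{itemize}
\item Assumption~\ref{as:bc} holds with $\G=\F$ and $|\F|=9N^2$, and $\Delta_f\ge\Delta$ for all $f\in\F$;
\item $\mu$ is admissible and $C^{\pi^\star}\le6$.
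\end{itemize}
Let the oracle break ties lexicographically. Consider an oracle learner with $n$ samples, unlimited computation and at most $N/16$ calls. If \textup{(a)} all its losses are action-wise, or \textup{(b)} it is backward, then $\E[J(\pi^\star)-J(\hat\pi)]\ge\Delta/4$.
\end{theorem}

In particular, a backward sweep of CQL makes three calls. It therefore fails on a class of constant size, for every sample size and every penalty weight. The proofs for this section are in Appendix~\ref{app:lower}.

\subsection{The construction}\label{sec:construct}

All our lower bounds use one family of MDPs. Fix a finite set $Z$ with a distribution $\nu$, and a finite class $\Phi$ of functions $Z\times\{0,\dots,k\}\to[0,1]$ with $\phi(z,0)=0$. Fix also $\phi^\star\in\Phi$, a \emph{tilt} $\xi:Z\to[-1,1]$ with $\E_\nu\xi=0$, and $\Delta>0$ such that
\begin{equation}\label{eq:delta}
\delta:=-\tfrac12\E_{z\sim\nu}[\xi(z)\phi^\star(z)]\ge2\Delta .
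\end{equation}
Here $\phi^\star(z)$ is the maximized value, $\pi_{\rm ref}$ is uniform, and $0\le\alpha\le\Delta/(3\log(200n))$.

The second layer is $[3]\times[2m]$ with $m\ge100n^2$. We call the two coordinates \emph{color} and \emph{index}. A \emph{hidden bit} splits each color into two halves of size $m$. The third layer is $Z\cup\{\circ\}$. For $\theta\in\{1,2\}$, the MDP $M_\theta$ is as follows.
\begin{itemize}
\item \textbf{Layer 1.} Actions $a_1,a_2,a_3$ have rewards $\frac12+\Delta,\frac12,0$. For $c\in\{1,2\}$, action $a_c$ leads to a uniform state of color $c$ and bit $0$. Action $a_3$ leads to a uniform state among the other $4m$.
\item \textbf{Layer 2.} There is one action, with reward $0$. A state of color $\theta$ moves to $\circ$ if its bit is $0$, and to $z\sim\nu$ if its bit is $1$. Color $3-\theta$ moves to each $z$ with probability $\frac12(1+\xi(z))\nu(z)$, and color $3$ with probability $\frac12(1-\xi(z))\nu(z)$. Both move to $\circ$ otherwise.
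\item \textbf{Layer 3.} The reward at $(z,a)$ is $\phi^\star(z,a)$. State $\circ$ has one action, with a Bernoulli reward of mean $v^\star=\E_\nu\phi^\star(z)$.
\end{itemize}
The behavior policy plays $a_1,a_2,a_3$ with probabilities $\frac16,\frac16,\frac23$. On $Z$ it follows $\pi^\star$ with probability $\zeta=2e^{-\Delta/\alpha}$ and plays action $0$ otherwise. If $\alpha=0$, then $\zeta=0$.

The class $\F_3$ is $\Phi$, extended by $\phi(\circ)=\E_\nu\phi(z)$. With this choice, the backup of any $\phi$ does not depend on the hidden bit. On the colors $\theta$, $3-\theta$ and $3$ it equals, respectively,
\begin{equation}\label{eq:backup}
\phi(\circ),\qquad \phi(\circ)+\tfrac12\E_\nu[\xi(z)\phi(z)],\qquad \phi(\circ)-\tfrac12\E_\nu[\xi(z)\phi(z)].
\end{equation}
Hence completeness needs only tables with three entries in the first two layers. The best first action is $a_\theta$.

\paragraph{The parity class.}
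Let $\nu$ be uniform on matrices $z\in\{0,1\}^{k\times N}$. For $I\in[N]^k$ and $a\in[k]$, put
\begin{equation}\label{eq:parity}
\phi_I(z,a)=\frac{z_{a,I_a}}2+\frac a{2k},\qquad \chi_I(z)=(-1)^{\sum_a z_{a,I_a}} .
\end{equation}
Each action selects its own coordinate. We take $\phi^\star=\phi_{I^\star}$, $\xi=\chi_{I^\star}/2$ and $\Delta=2^{-k}/(32k)$.

\begin{proof}[Proof sketch of Theorem~\ref{thm:oracle}]
Take $k=2$ and rename the states at random. In the data, every color leads to $\circ$ half of the time. The only sign of $\theta$ is a correlation, given the color, between the two planted coordinates.

An action-wise loss selects the two coordinates separately. Taken alone, each planted coordinate is exchangeable with its $N-1$ decoys, so $q$ calls find it with probability at most $q/N$.

A backward learner may couple the actions, but it must finish the last layer before it learns the colors. Without the colors, the tilts $+\xi$ and $-\xi$ cancel, and the same symmetry applies.
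\end{proof}

\subsection{What every learner must compute}

\begin{definition}[Value detection]
In \emph{value detection} for $(\Phi,\nu,\Delta)$, one draws i.i.d.\ pairs $(z,y)$ with $z\sim\nu$ and $y$ uniform on $\{\pm1\}$. The task is to decide, with probability $2/3$, whether $y$ is independent of $z$ or $\min_{\phi\in\Phi}\E[y\,\phi(z)]\le-4\Delta$.
\end{definition}

\begin{theorem}\label{thm:detect}
Fix any $\Phi,\nu,\Delta,n,m,\alpha$ as in Section~\ref{sec:construct}, with $n\ge2$. Suppose that an algorithm uses $n$ samples and has expected suboptimality at most $\Delta/4$ for every choice of $\phi^\star,\xi,\theta$ and hidden bits. Then value detection for $(\Phi,\nu,\Delta)$ can be solved with $O(n\log n)$ runs of this algorithm, $O(n^2\log n)$ pairs, and polynomial overhead.
\end{theorem}

This theorem does not restrict how the algorithm accesses $\Phi$, so it gives hardness for an explicit class. Let $k=\lceil\log_2N\rceil$. The \emph{sparse parity hypothesis} states that no $\mathrm{poly}(N)$-time algorithm distinguishes independent labels from labels $\chi_I(z)$ flipped with probability $1/4$, for unknown $I\in[N]^k$. Known algorithms take time $N^{\Omega(k)}$; see \cite{Val15}.

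\begin{corollary}\label{cor:parity}
Let $\alpha=0$ and $H=3$. There are explicit classes $\F=\G$ with $\log|\F|=O(\log^2N)$, with $O(\log N)$ actions, and with all gaps at least $\Delta=\Omega(1/(N\log N))$, over which every action-wise loss given as a list of terms can be minimized exactly in polynomial time. Under the sparse parity hypothesis, no $\mathrm{poly}(N)$-time algorithm has expected suboptimality at most $\Delta/4$ on all instances that satisfy Assumption~\ref{as:bc} with admissible $\mu$ and $C^{\pi^\star}\le6$.
\end{corollary}

Under all-policy coverage, FQI learns with the same classes in polynomial time.

\section{Learning with the Conservative Penalty}\label{sec:upper}

We now show that weighted CQL calls suffice. The quantity we control is the \emph{excess}
\[
\Ex(f)=\sum_{s,a}d^{\pi^\star}(s,a)\big[f(s)-f(s,a)+\psi(\pi^\star(\cdot|s);s)\big]\ \ge0 .
\]
It measures how strongly $f$ prefers its own policy to $\pi^\star$, and it is the denominator of the exploitability ratio of \cite{LSW26}. Bounding it needs neither a gap nor regularization. The proofs for this section are in Appendix~\ref{app:upper}.

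\subsection{Pessimism as a game that splits over layers}

Fix $C\ge C^{\pi^\star}$ and let $\rho=1/(HC)$. For a function $w$ with values in $[0,1]$, consider the Lagrangian
\[
\Lag(f,w)=\rho f(s_1)+\E_\mu\big[w\cdot(\T f-f)\big].
\]
The function $w^\star=\rho\,d^{\pi^\star}/\mu$, with $0/0=0$, takes values in $[0,1]$. Telescoping along $\pi^\star$ gives $\Lag(f,w^\star)=\rho(J(\pi^\star)+\Ex(f))$. Also, $\Lag(Q^\star,w)=\rho J(\pi^\star)$ for every $w$. Therefore
\begin{equation}\label{eq:decomp}
\rho\,\Ex(f)=\underbrace{\Lag(f,w^\star)-\Lag(f,w)}_{\text{regret of the weights}}+\underbrace{\Lag(f,w)-\Lag(Q^\star,w)}_{\text{regret of the values}} .
\end{equation}
For fixed $w$, the Lagrangian is a constant plus one CQL penalty per layer. For fixed $f$, completeness lets us estimate $\T f-f$ by regression, so $w$ can be updated separately at each state-action pair. No iterate has to satisfy the Bellman equation. We never back up an average of functions, so completeness for $\F$ itself is enough.

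\begin{algorithm}[t]
\caption{Forward-Weighted CQL}\label{alg}
\textbf{Input:} a dataset $\D$ of $n$ tuples, a stream of $n$ further tuples, and $C\ge C^{\pi^\star}$.\\
Set $\sigma=(6\log n)^{-1/2}$, $\eta=1/(H\sqrt n)$ and $w_1\equiv0$. Start with empty lists $U_h,B_h$ for $h\in[H]$.\\
For $t=1,\dots,n$:
\begin{enumerate}
\item Give every list entry a fresh weight $\omega=(1+\sigma\gamma)_+$ with $\gamma\sim\mathcal N(0,1)$. For each $h$, compute
\[
f_{t,h}\in\argmin_{f\in\F_h}\ \sum_{s\in U_h}\omega_s f(s)-\sum_{(s,a)\in B_h}\omega_{s,a}f(s,a).
\]
\item For each $h$, let $g_{t,h}\in\G_h$ be a least-squares fit of $r+f_t(s')$ on the layer-$h$ tuples of $\D$.
\item Toss a fair coin. On heads, append $s_1$ to $U_1$ with probability $\rho$. On tails, read the $t$-th stream tuple $(s,a,r,s')$ and let $h$ be its layer. With probability $w_t(s,a)$, append $(s,a)$ to $B_h$ and, if $h<H$, append $s'$ to $U_{h+1}$.
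\item Define $w_{t+1}=\mathrm{clip}_{[0,1]}\big(w_t+\eta(g_t-f_t)\big)$ pointwise.
\end{enumerate}
\textbf{Output:} $\pi_{\hat f}$, where $\hat f$ is drawn uniformly from $f_1,\dots,f_n$.
\end{algorithm}

The weight function is never tabulated. Its value at a pair is obtained by replaying Step~4 at that pair. Outside the oracle, the algorithm uses $O(n^2+nH)$ function evaluations and elementary operations.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:bc} hold, let $n\ge2$, and put $\iota=\log(nH|\F||\G|)$. Algorithm~\ref{alg} makes $2nH$ oracle calls, each with a weighted CQL loss, and ensures
\[
\E[\Ex(\hat f)]\le\varepsilon_n:=O\!\left(\frac{C H^3\,\iota^{3/2}\log n}{\sqrt n}\right).
\]
\end{theorem}

\subsection{Learning from one sample per round}

If each round minimized the penalty on a fresh batch, there would be $\epsilon^{-2}$ rounds of $\epsilon^{-2}$ samples each. To reach $\epsilon^{-2}$ in total, each layer must learn online from one sample per round. The law of that sample is unknown and is chosen adaptively through $w_t$. The weights must also stay nonnegative, so that the call remains a CQL step. The next lemma meets these requirements.

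\begin{lemma}[Random weighting]\label{lem:ftpl}
Let $\Phi$ be a finite class of functions from a finite set $X$ to $[0,1]$, extended by $\phi(\bot)=0$. Let $P$ be a measure on $X$ of mass at most one, and let $n\ge2$. Suppose that, given the history before round $t$, the point $x_t$ equals $x\in X$ with probability $p_t(x)P(x)$, where $0\le p_t\le1$, and equals $\bot$ otherwise. Let
\[
\phi_t\in\argmin_{\phi\in\Phi}\sum_{\tau<t}(1+\sigma\gamma_{t,\tau})_+\,\phi(x_\tau),\qquad\sigma=(6\log n)^{-1/2},
\]
where the $\gamma_{t,\tau}$ are fresh standard Gaussians, independent of $x_t$ given the history. Then, with $L=\log(n|\Phi|)$, every fixed $\phi^\star\in\Phi$ satisfies
\[
\E\sum_{t=1}^n\big(\phi_t(x_t)-\phi^\star(x_t)\big)=O\big(L^{3/2}\sqrt n\,\log n\big).
\]
\end{lemma}

The proof compares the minimizer with a Gibbs distribution that the algorithm never computes. Gaussian integration by parts shows that their means are close on past points. The main step carries this bound over to new points. It writes the difference of the means as an integral over temperatures, in which each term is controlled by a Gibbs variance.

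\section{Bounding the Suboptimality}\label{sec:subopt}

\subsection{Value gap and regularization}

We use two inequalities from the proofs of Theorems~3 and~5 in \cite{LSW26}. The second rests on their second-order performance difference lemma. For every $[0,H]$-valued $f$,
\[
J(\pi^\star)-J(\pi_f)\le
\begin{cases}
(H/\Delta_f)\,\Ex(f)&\text{if }\alpha=0\text{ and }\Delta_f>0,\\[2pt]
3(1+4H/\alpha)(1+H^3/\alpha)\,\Ex(f)&\text{if }\alpha>0 .
\end{cases}
\]
Combining them with Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:subopt}
Under Assumption~\ref{as:bc}, the expected suboptimality of Algorithm~\ref{alg} is at most
\begin{itemize}
\item $H\varepsilon_n/\Delta$, if $\alpha=0$ and $\Delta_f\ge\Delta$ for all $f\in\F$;
\item $3(1+4H/\alpha)(1+H^3/\alpha)\,\varepsilon_n$, if $\alpha>0$.
\end{itemize}
\end{corollary}

On the unregularized instances of Theorem~\ref{thm:oracle}, $\mathrm{polylog}(N)$ weighted CQL calls therefore succeed where $N/16$ action-wise or backward calls fail.

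\subsection{Weight realizability}

Completeness can be replaced by the density-ratio assumption of \cite{CJ22}.

\begin{theorem}\label{thm:weights}
Let $\F$ be a finite product class of $[0,H]$-valued functions containing $Q^\star$. Let $\W$ be a finite class of $[0,1]$-valued functions containing $w^\star$. A variant of Algorithm~\ref{alg} makes $nH$ weighted CQL calls and $n$ linear minimizations over $\W$. It satisfies the bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:subopt} with $|\W|$ in place of $|\G|$, without Bellman completeness.
\end{theorem}

\appendix
\section*{Appendices}

\section{Related Work}\label{app:related}

\paragraph{Computation in offline RL.}
Bonus methods work backward, but they need pointwise uncertainty estimates and closure assumptions stronger than Assumption~\ref{as:bc} \cite{JYW21,DZHG24}. Pessimistic actor-critic methods assume completeness for policy-specific operators \cite{XCJMA21,CXJA22}, a setting that our lower bounds do not address. Linear Bellman completeness admits a polynomial-time algorithm \cite{GM24}. The examples in \cite{LSAB20} defeat particular algorithms that constrain only the actions. Theorem~\ref{thm:oracle}(b) applies to all backward oracle learners.

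Our Lagrangian is the standard one from the linear programming view of RL \cite{JH20,ZHHJL22,CJ22,OPZZ23}. No-regret dynamics for such Lagrangians appear, for example, in \cite{GNOP24}. The search for minimal oracles in RL follows \cite{GMR24,RF25}.

\paragraph{Sources of the techniques.}
Hiding a partition inside a large layer is the device of \cite{FKSX22,LSW26}. Finding a planted correlated pair is the light bulb problem \cite{Val88}. Value detection is a refutation problem in the sense of \cite{KL18}.

Lemma~\ref{lem:ftpl} belongs to smoothed online learning \cite{BDGR22}. Gaussian weights on past points are used in \cite{BH26,VBRS26,Wei26}, and \cite{VBRS26} obtains sublinear regret with an unknown base measure. We give a separate proof because we need real-valued losses, predictions inside the class, and nonnegative weights at the same time. It uses the smoothing view of \cite{ALST14}. Its last step is the coverability argument of \cite{XFBJK23}; see also \cite{BRS24}.

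\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Properties of the construction}

Define an \emph{idealized tuple} by choosing a layer uniformly and then sampling as follows.
\begin{itemize}
\item \textbf{Layer 1.} Draw the action from the behavior policy and record its reward. The next color is $1$ after $a_1$, is $2$ after $a_2$, and has law $(\frac14,\frac14,\frac12)$ after $a_3$. The index is uniform.
\item \textbf{Layer 2.} Draw a uniform color $c$ and a uniform index. Move to each $z$ with probability $\frac12(1+\epsilon_c\xi(z))\nu(z)$ and to $\circ$ otherwise, where $(\epsilon_\theta,\epsilon_{3-\theta},\epsilon_3)=(0,1,-1)$.
\item \textbf{Layer 3.} With probability $\frac12$, output $\circ$ with a $\mathrm{Ber}(v^\star)$ reward. Otherwise output $z\sim\nu$ with action $0$ and reward $0$.
\end{itemize}

\begin{lemma}\label{lem:props}
In $M_\theta$, the following hold.
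\begin{enumerate}
\item[(i)] Every policy satisfies $J(\pi^\star)-J(\pi)\ge\Delta\big(1-\pi(a_\theta|s_1)-\frac1{12}\big)$.
\item[(ii)] $C^{\pi^\star}\le6$.
\item[(iii)] If the hidden halves are chosen uniformly at random, the dataset is within total variation distance $0.02$ of $n$ independent idealized tuples.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\E_\nu\xi=0$ and $\phi^\star(z)\in[0,1]$, we have $\delta\le\frac14$, and so $\Delta\le\frac18$. By \eqref{eq:backup}, the colors $\theta,3-\theta,3$ have values $v^\star,v^\star-\delta,v^\star+\delta$. Thus $a_1$ beats $a_2$ by $\delta+\Delta$ in $M_1$, and $a_2$ beats $a_1$ by $\delta-\Delta\ge\Delta$ in $M_2$. Action $a_3$ has value $v^\star+\delta/4$, while $a_\theta$ has value at least $v^\star+\frac12$. So $a_\theta$ beats both other actions by at least $\Delta$.

Now $J(\pi^\star)\ge Q^\star(s_1,a_\theta)-\alpha\log3$ and $J(\pi)\le\E_{a\sim\pi}Q^\star(s_1,a)$. The claim follows from $\alpha\log3\le\Delta/12$.

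(ii) The behavior policy gives each first action probability at least $\frac16$, and its occupancy on layer 2 is uniform. The ratios in these layers are therefore at most $6$. It reaches $\circ$ with probability $\frac12$ and $z$ with probability $\nu(z)/2$.

The policy $\pi^\star$ can reach $Z$ only by not playing $a_\theta$, which has probability at most $\zeta$. Every layer-2 state moves to $z$ with probability at most $\nu(z)$. Hence $d^{\pi^\star}(z,a)\le\zeta\nu(z)\pi^\star(a|z)\le2d^{\pi_b}(z,a)$.

(iii) Generate the hidden halves by a uniform bijection $\{0,1\}\times[m]\to[2m]$ for each color. A tuple contains at most one layer-2 state. Its position in $[m]$ is uniform and independent of its color, its bit and the rest of the tuple.

All positions are distinct except with probability $n^2/(2m)$. In that case, given the rest of the data, the indices are uniform among sequences with no repeated state. The idealized indices have the same law when no state repeats, and a repeat has probability at most $n^2/(4m)$.

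Apart from the indices, averaging over the bits gives the idealized law, unless the behavior policy follows $\pi^\star$ on $Z$. That event has probability at most $n\zeta\le0.01$. The three error terms sum to less than $0.02$.
\end{proof}

\begin{lemma}\label{lem:parity}
For the parity class with $\alpha\log(k+1)\le\Delta$, condition \eqref{eq:delta} holds. There are three-element classes $\F_1$ and $\F_2$, which do not depend on $I^\star$, $\theta$ or the hidden bits, such that Assumption~\ref{as:bc} holds with $\G=\F$ and every $f\in\F$ has $\Delta_f\ge\Delta$.
\end{lemma}

\begin{proof}
Write $x_a=z_{a,I_a}$. Then
\[
\max_a\phi_I(z,a)=\frac12+\frac1{2k}\sum_{j=1}^k\Big(1-\prod_{a\ge j}(1-x_a)\Big).
\]
Only the term $j=1$ depends on $x_1$. The correlation of this maximum with $\chi_I$ is therefore $-2^{-k}/(2k)$, which gives $\delta=4\Delta$ when $\alpha=0$. The soft maximum is within $\alpha\log(k+1)\le\Delta$ of the maximum, so $\delta\ge3\Delta$ in general.

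By symmetry, $\phi_I(\circ)=v^\star$ for every $I$. If $I\ne I^\star$, then $\phi_I$ ignores one of the planted coordinates, so $\E_\nu[\xi(z)\phi_I(z)]=0$. By \eqref{eq:backup}, all backups lie in the following set of functions of the color:
\[
\F_2=\big\{(v^\star,v^\star,v^\star),\ (v^\star,v^\star-\delta,v^\star+\delta),\ (v^\star-\delta,v^\star,v^\star+\delta)\big\}.
\]
Let $\F_1$ consist of their backups, which are the same in $M_1$ and $M_2$. The last-layer reward is $\phi^\star\in\F_3$. Hence $\T\F\subseteq\F$ and $Q^\star\in\F$.

On $Z$, distinct actions have values at least $1/(2k)$ apart. At $s_1$, the three members of $\F_1$ have $f(s_1,a_1)-f(s_1,a_2)=\Delta$, $\Delta+\delta$ and $\Delta-\delta$. In each, $a_3$ is at least $\frac12-\frac\delta4$ below the best action.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Use the parity class with $k=2$ and $I^\star=(1,1)$. Enlarge $Z$ to $\{0,1\}^{2\times N}\times[2m]$ by a uniform index that all functions ignore. Draw $\theta$ and the hidden halves uniformly. Finally, rename the states of layer 2 and of $Z$ by independent uniform permutations. Lemmas~\ref{lem:props} and~\ref{lem:parity} give the stated properties of the instance.

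Replace the data by idealized data $\D$, at a cost of $0.02$ in probability. Draw one layer-2 index and one $Z$-index for each tuple in advance, and condition on the indices of each kind being distinct. This event has probability at least $0.99$ and is independent of all other draws.

Let $\kappa$ be the color, viewed as a function of the new name of a state. Let $X_i$ and $Y_j$ be the coordinates $z_{1,i}$ and $z_{2,j}$, viewed in the same way. The function $\phi_{ij}$ is determined by $(X_i,Y_j)$, and $\F_1,\F_2$ are determined by $\kappa$. The oracle breaks ties by the lexicographic order of value tables, so it does not use the labels $i,j$. We may fix the learner's random seed and assume that it makes at most $q=\lfloor N/16\rfloor$ calls on every input.

\paragraph{Step 1: three symmetric views.}
Define
\[
\V_X=(\D,\kappa,X_{1:N},Y_{2:N}),\qquad \V_Y=(\D,\kappa,X_{2:N},Y_{1:N}),\qquad \V_3=(\D,X_{1:N},Y_{1:N}).
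\]
Each view reveals the names of the sampled states and certain attributes of all states. Two sequences of distinct states with the same revealed attributes are related by a permutation that preserves these attributes. Composing the uniform renaming with this permutation does not change its law. So the law of a view depends on the sampled states only through their revealed attributes.

In $\V_X$, the coordinate $z_{2,1}$ is not revealed. Under each of $\nu$ and $(1\pm\xi)\nu$, the remaining coordinates are independent fair bits. Also, every color leads to $\circ$ with probability $\frac12$. Hence the law of $\V_X$ does not depend on $\theta$, and it is invariant under permutations of $X_1,\dots,X_N$. The symmetric statement holds for $\V_Y$.

In $\V_3$, the colors are not revealed. Averaging over the color of a layer-2 tuple cancels the tilts, so all sampled matrices are independent and uniform. Hence the law of $\V_3$ is invariant under permutations of the $X_i$ and under permutations of the $Y_j$.

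\paragraph{Step 2: a reference run.}
In the \emph{reference run}, the oracle uses $\{\phi_{ij}:i,j\ge2\}$ in place of $\F_3$. This run is a function of $\V_X$. Its output is therefore independent of $\theta$, and it plays $a_\theta$ with probability at most $\frac12$.

Removing functions that were not selected does not change the oracle's answer. So the real run equals the reference run unless it receives some $\phi_{ij}$ with $i=1$ or $j=1$. We show that this has probability at most $2q/N$.

\paragraph{Step 3: action-wise losses.}
All $\phi_{ij}$ agree at $\circ$ and on action $0$. An action-wise loss on $\F_3$ thus has the form $\ell_1(X_i)+\ell_2(Y_j)$ plus a constant. Its minimizers form a product set, and the oracle selects $X_i$ and $Y_j$ separately.

Consider a third run, in which the oracle uses $\{\phi_{ij}:j\ge2\}$. It is a function of $\V_X$ that depends on $X_1,\dots,X_N$ only as a set, and it receives at most $q$ of them. By Step~1, it receives $X_1$ with probability at most $q/N$.

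Suppose that the real run first leaves the reference run by receiving $X_1$. Up to that call the third run agrees with both, and at that call it also receives $X_1$. So this case has probability at most $q/N$. The same argument applies to $Y_1$.

\paragraph{Step 4: backward learners.}
The calls to layer 3 come first. They are therefore functions of $\V_3$ that depend on the $X_i$ and the $Y_j$ only as sets. By Step~1, each of $X_1$ and $Y_1$ appears in an answer with probability at most $q/N$.

\paragraph{Step 5: conclusion.}
In both cases, the learner fails to play $a_\theta$ with probability at least
\[
0.99\big(\tfrac12-\tfrac18\big)-0.02\ge\tfrac13 .
\]
Lemma~\ref{lem:props}(i) gives expected suboptimality at least $\Delta(\frac13-\frac1{12})=\Delta/4$. \qed

\subsection{Proofs of Theorem~\ref{thm:detect} and Corollary~\ref{cor:parity}}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
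Put $\xi(z)=\E[y\mid z]$, so that $\E_\nu\xi=0$. A \emph{trial with guess $v$} draws $\theta$ uniformly and generates $n$ idealized tuples, using $\mathrm{Ber}(v)$ rewards at $\circ$.

Each tuple needs at most one pair $(z,y)$. In layer 2, color $3-\theta$ moves to $z$ if $y=1$, color $3$ moves to $z$ if $y=-1$, and color $\theta$ moves to $z$ according to a fresh fair coin. Otherwise the next state is $\circ$.

The trial runs the algorithm, stopping it if it exceeds its time bound, and samples a first action from its output. The trial \emph{succeeds} if that action is $a_\theta$.

If $y$ is independent of $z$, the tuples are independent of $\theta$. Every trial then succeeds with probability at most $\frac12$.

Otherwise, some $\phi^\star$ satisfies \eqref{eq:delta}. If $|v-v^\star|\le1/(100n)$, then by Lemma~\ref{lem:props}(iii) the tuples are within total variation distance $0.03$ of a dataset from $M_\theta$ with random hidden halves. By Lemma~\ref{lem:props}(i), the trial succeeds with probability at least $\frac23-0.03>0.63$.

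Run $O(\log n)$ trials for each multiple $v$ of $1/(100n)$ in $[0,1]$. Report a correlation if some guess has success frequency above $0.56$. Hoeffding's inequality and a union bound finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:parity}]
Use the classes of Lemma~\ref{lem:parity} with $k=\lceil\log_2N\rceil$ and $m=2^N$. States have descriptions of length $\mathrm{poly}(N)$, and $m\ge100n^2$ for any polynomial $n$ and large $N$.

An action-wise loss on $\F_3$ is minimized by trying the $N$ coordinates separately for each action. The other two layers have three functions each.

A parity flipped with probability $1/4$ has $\E[y\mid z]=\chi_I(z)/2$. The instances used in the preceding proof are then those of Lemma~\ref{lem:parity}, and they satisfy all the conditions of the corollary. A polynomial-time learner would thus give a polynomial-time distinguisher.
\end{proof}

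\section{Proofs in Sections~\ref{sec:upper} and~\ref{sec:subopt}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:ftpl}}

Fix a round $t$ and its history. We suppress $t$ when possible. For a standard Gaussian vector $\gamma$ and $\beta\ge1$, define
\[
M(\phi)=\sum_{\tau<t}(1+\sigma\gamma_\tau)\phi(x_\tau),\qquad q_\beta(\phi)\propto e^{-\beta M(\phi)},\qquad S=-\log\sum_\phi e^{-M(\phi)} .
\]
Let $\hat\phi$ be a minimizer of $M$, equal to the algorithm's choice whenever no weight is clipped. Put
\[
\hat m(x)=\E_\gamma\hat\phi(x),\quad m_\beta(x)=\E_\gamma\E_{q_\beta}\phi(x),\quad \var_\beta(x)=\E_\gamma\mathrm{Var}_{q_\beta}\phi(x),\quad u=\hat m-m_1 .
\]
With $\bar p_t=\sum_{\tau<t}p_\tau$, we use the two inner products
\[
\langle g,g'\rangle_\emp=\sum_{\tau<t}g(x_\tau)g'(x_\tau),\qquad \langle g,g'\rangle_\pop=\int\bar p_t\,gg'\,dP .
\]

\paragraph{Step 1: reduce the regret to $u$ and $\var_1$.}
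Let $\Psi_t=\E_\gamma S$ in round $t$. Then $\Psi_1=-\log|\Phi|$ and $\Psi_{n+1}\le\sum_t\phi^\star(x_t)$. Write $y=\phi(x_t)-\E_{q_1}\phi(x_t)\in[-1,1]$. Jensen's inequality in the new Gaussian coordinate gives
\[
\Psi_{t+1}-\Psi_t\ \ge\ m_1(x_t)-\E_\gamma\log\E_{q_1}e^{-y+\sigma^2y^2/2}\ \ge\ m_1(x_t)-3\var_1(x_t).
\]
Here we used $\sigma\le1$ and $e^{-y+y^2/2}\le(1-y+y^2)(1+\frac23y^2)\le1-y+3y^2$.

In each round, some weight is clipped with probability at most $ne^{-1/(2\sigma^2)}=n^{-2}$. Let $e_t=|u|+3\var_1$, which is determined by the history and takes values in $[0,4]$. Summing over rounds gives
\begin{equation}\label{eq:regret}
\E\sum_t\big(\phi_t(x_t)-\phi^\star(x_t)\big)\le L+1+\E\sum_t\int p_te_t\,dP .
\end{equation}

\paragraph{Step 2: bounds on past points.}
The derivative of $\E_{q_\beta}\phi(x_\tau)$ in $\gamma_\tau$ is $-\beta\sigma\mathrm{Var}_{q_\beta}\phi(x_\tau)$. For any vector $c$, Gaussian integration by parts gives
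\[
\beta\sigma\sum_\tau c_\tau\var_\beta(x_\tau)=\E_\gamma\E_{q_\beta}\Big[-\sum_\tau c_\tau\gamma_\tau\phi(x_\tau)\Big]\le\|c\|_2\sqrt{2L}.
\]
The last step bounds the average by a maximum of $|\Phi|$ Gaussians. Therefore
\begin{equation}\label{eq:var}
\|\var_\beta\|_\emp\le\sqrt{2L}/(\beta\sigma).
\end{equation}
Next, $K(\gamma)=\min_\phi M(\phi)-S$ is Lipschitz and takes values in $[0,L]$. Its derivative in $\gamma_\tau$ is $\sigma(\hat\phi(x_\tau)-\E_{q_1}\phi(x_\tau))$ almost everywhere. Hence $\sigma u(x_\tau)=\E[\gamma_\tau K]$, and Bessel's inequality gives
\begin{equation}\label{eq:uemp}
\|u\|_\emp\le L/\sigma .
\end{equation}

\paragraph{Step 3: from past points to their distribution.}
Let $d,d'$ range over the differences $\phi-\phi'$, indexed by pairs. Put $L'=\log(3n|\Phi|^4)=O(L)$. We have $\E e^{Y}\le e^{\E Y+\E Y^2}$ for $|Y|\le1$, and $\E e^{-Y}\le e^{-\E Y/2}$ for $Y\in[0,1]$.

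Apply the first inequality conditionally to $Y=\pm(dd')(x_\tau)$, and the second to $Y=(d^2d'^2)(x_\tau)$. By Ville's inequality and a union bound, with probability at least $1-1/n$, for all $t,d,d'$,
\begin{equation}\label{eq:event}
\begin{aligned}
|\langle d,d'\rangle_\pop-\langle d,d'\rangle_\emp|&\le\langle d^2,d'^2\rangle_\pop+L',\\
\langle d^2,d'^2\rangle_\pop&\le2\langle d^2,d'^2\rangle_\emp+2L' .
\end{aligned}
\end{equation}
Work on this event. Consider any combination $g=\sum_d\lambda_dd$, whose coefficients may depend on the history. Put $\Lambda=\sum_d|\lambda_d|$ and $\bar g=\sum_d|\lambda_d|d^2$. Multiplying \eqref{eq:event} by $|\lambda_d\lambda_{d'}|$ and summing gives
\begin{equation}\label{eq:transfer}
\|\bar g\|_\pop^2\le2\|\bar g\|_\emp^2+2\Lambda^2L',\qquad
\|g\|_\pop^2\le\|g\|_\emp^2+2\|\bar g\|_\emp^2+3\Lambda^2L' .
\end{equation}
Since $\var_\beta=\frac12\E_\gamma\sum_{\phi,\phi'}q_\beta(\phi)q_\beta(\phi')(\phi-\phi')^2$, it has the form $\bar g$ with $\Lambda=\frac12$. By \eqref{eq:var}, $\|\var_1\|_\pop=O(\sqrt L/\sigma)$.

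\paragraph{Step 4: integrate over temperatures.}
As $\beta\to\infty$, $q_\beta$ tends to the uniform law $q_\infty$ on the minimizers of $M$. Also, $\frac d{d\beta}\E_{q_\beta}\phi=-\mathrm{Cov}_{q_\beta}(M,\phi)$. Hence $u=\sum_{\phi,\phi'}(\lambda^{(1)}_{\phi\phi'}+\lambda^{(2)}_{\phi\phi'})(\phi-\phi')$, where
\[
\lambda^{(1)}_{\phi\phi'}=-\frac12\E_\gamma\int_1^\infty q_\beta(\phi)q_\beta(\phi')\big(M(\phi)-M(\phi')\big)\,d\beta,\qquad
\lambda^{(2)}_{\phi\phi'}=\E_\gamma\big[\mathbf 1\{\hat\phi=\phi\}\,q_\infty(\phi')\big].
\]
We bound $\Lambda$ and $\bar u$ for this representation. The coefficients $\lambda^{(2)}$ are nonnegative and sum to one. Two functions that differ on a past point tie with probability zero, so $\lambda^{(2)}$ contributes nothing to $\bar u$ on past points.

Let $b_\phi=M(\phi)-\min M$. Then $|M(\phi)-M(\phi')|\le\max\{b_\phi,b_{\phi'}\}$ and $\E_{q_\beta}b_\phi=-\frac d{d\beta}\log\sum_\phi e^{-\beta b_\phi}$. It follows that
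\[
\sum_{\phi,\phi'}|\lambda^{(1)}_{\phi\phi'}|\le\E_\gamma\int_1^\infty\E_{q_\beta}b_\phi\,d\beta\le\log|\Phi|,
\]
so $\Lambda\le L+1$. To bound $\bar u$, use $q_\beta(\phi)\le e^{-\beta b_\phi}$ together with
\[
|M(\phi)-M(\phi')|\le L/\beta+b_\phi\mathbf 1\{\beta b_\phi>L\}+b_{\phi'}\mathbf 1\{\beta b_{\phi'}>L\}.
\]
On past points, this gives
\[
\bar u\ \le\ \int_1^\infty\frac L\beta\,\var_\beta\,d\beta+\E_\gamma\sum_{\phi:\,b_\phi>0}\int_{L/b_\phi}^\infty b_\phi e^{-\beta b_\phi}\,d\beta\ \le\ \int_1^\infty\frac L\beta\,\var_\beta\,d\beta+\frac1n .
\]
By \eqref{eq:var} and Minkowski's inequality, $\|\bar u\|_\emp\le\sqrt2L^{3/2}/\sigma+1$. Now \eqref{eq:uemp} and \eqref{eq:transfer} give $\|u\|_\pop=O(L^{3/2}/\sigma)$. On the event \eqref{eq:event}, we thus have $\|e_t\|_\pop\le B$ for all $t$, with $B=O(L^{3/2}/\sigma)$.

\paragraph{Step 5: sum over rounds.}
By Cauchy--Schwarz and $e_t\le4$,
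\[
\int p_te_t\,dP\le\Big(\int\frac{p_t^2}{1+\bar p_t}\,dP\Big)^{1/2}(16+B^2)^{1/2}.
\]
Since $p_t\le1$ and $y\le2\log(1+y)$ on $[0,1]$, we have $\sum_tp_t^2/(1+\bar p_t)\le2\log(1+n)$ pointwise. A second use of Cauchy--Schwarz gives
\[
\sum_t\int p_te_t\,dP\le(B+4)\sqrt{2n\log(1+n)}=O\big(L^{3/2}\sqrt n\log n\big).
\]
Outside the event \eqref{eq:event}, the sum is at most $4n$, which adds at most $4$ in expectation. Substituting into \eqref{eq:regret} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Steps 1 and 2 of the algorithm each make $H$ calls per round, and both use losses of the form in Definition~\ref{def:loss}. We sum \eqref{eq:decomp} over $(f,w)=(f_t,w_t)$ and bound its two terms. The history includes $\D$, so it determines $w_t$.

\paragraph{Regret of the values.}
For layer $h$, let $X$ consist of its states and its state-action pairs. Associate with $f\in\F_h$ the function
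\[
\phi_f(s)=f(s)/H,\qquad \phi_f(s,a)=1-f(s,a)/H .
\]
It takes values in $[0,1]$, because $\psi$ is nonnegative and vanishes at $\pi_{\rm ref}$.

In round $t$, at most one point is appended to $U_h$ or $B_h$. Call it $x_{t,h}$, and set $x_{t,h}=\bot$ if there is none. Its conditional law on $X$ is dominated by the fixed measure obtained when $w_t\equiv1$. Given the history, it is independent of $f_t$. Step~1 of the algorithm is exactly the rule of Lemma~\ref{lem:ftpl} for this class.

For every fixed $f\in\F$,
\[
\sum_h\E[\phi_{f_h}(x_{t,h})\mid\text{history}]=\frac1{2H}\Lag(f,w_t)+c_t,
\]
where $c_t$ does not depend on $f$. Apply Lemma~\ref{lem:ftpl} in each layer, with comparator $Q^\star$. This gives
\begin{equation}\label{eq:values}
\E\sum_t\big[\Lag(f_t,w_t)-\Lag(Q^\star,w_t)\big]=O\big(H^2\iota^{3/2}\sqrt n\log n\big).
\end{equation}

\paragraph{Regret of the weights.}
At each $(s,a)$, Step~4 is projected gradient ascent on $[0,1]$ with gradients bounded by $H$. Hence, pointwise,
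\[
\sum_t(w^\star-w_t)(g_t-f_t)\le\frac1{2\eta}+\frac{\eta nH^2}2=H\sqrt n .
\]
It remains to replace $g_t$ by $\T f_t$. Fix $h$, $f\in\F$ and $g\in\G_h$, and let $y=r+f(s')$. The variable
\[
\mathbf 1\{s\in\St_h\}\big[(g(s,a)-y)^2-(\T f(s,a)-y)^2\big]
\]
has mean $\E_\mu[\mathbf 1\{s\in\St_h\}(g-\T f)^2]$. It is bounded by $O(H^2)$, and its second moment is at most $O(H^2)$ times its mean. Since $\T f\in\G$, its empirical mean is nonpositive at the least-squares fit.

Bernstein's inequality and a union bound over $(h,f,g)$ show that, with probability at least $1-1/n$, we have $\E_\mu(g_t-\T f_t)^2=O(H^3\iota/n)$ for all $t$. As $|w^\star-w_t|\le1$ and $|g_t-\T f_t|\le H$,
\begin{equation}\label{eq:weights}
\E\sum_t\big[\Lag(f_t,w^\star)-\Lag(f_t,w_t)\big]\le H\sqrt n+O\big(\sqrt{H^3\iota n}\big).
\end{equation}
Add \eqref{eq:values} and \eqref{eq:weights}, and divide by $\rho n=n/(HC)$. \qed

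\subsection{Proof of Theorem~\ref{thm:weights}}

Remove Steps 2 and 4. Choose $w_t\in\W$ by the rule of Lemma~\ref{lem:ftpl}, with its own Gaussians, for the functions
\[
\phi_w(s,a,+)=1-w(s,a),\qquad \phi_w(s,a,-)=w(s,a).
\]
This is one linear minimization over $\W$.

On tails in Step~3, compute $y=r+f_t(s')-f_t(s,a)$. With probability $|y|/(2H)$, give this learner the point $(s,a,\mathrm{sign}\,y)$. In all other cases give it $\bot$. The law of the point is dominated by $\mu\times\mathrm{Unif}\{\pm\}$. Given $f_t$, the expected loss of a fixed $w$ is $-\Lag(f_t,w)/(4H)$ plus a term that does not depend on $w$.

Given the history, $f_t$ and $w_t$ are independent. The point received by the weight learner does not depend on $w_t$, and the points received by the value learners do not depend on $f_t$. So Lemma~\ref{lem:ftpl} applies to all of them. It gives \eqref{eq:values} as before, and it bounds the left side of \eqref{eq:weights} by $O(H\iota^{3/2}\sqrt n\log n)$. The result follows from \eqref{eq:decomp}. \qed

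\section{Limitations and Future Work}

Our lower and upper bounds do not form an exact equivalence. Theorem~\ref{thm:detect} shows that \emph{detecting} a correlation with the maximized value is necessary, while Theorem~\ref{thm:main} assumes exact \emph{minimization} of the CQL loss. The lower bounds are proved for independent transitions, and we have not treated trajectory data.

The upper bound scales with $C\iota^{3/2}$, against $\sqrt{C^{\pi^\star}\iota}$ for the computationally unrestricted method of \cite{LSW26}, and its dependence on $H$ is also worse. It needs an upper bound on the coverage. In the unregularized case it needs a gap for every member of the class, whereas \cite{LSW26} needs one only for $Q^\star$. Whether single-layer oracles can remove these differences is open.

\end{document}
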